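\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\TB}{\mathbf T_B}
\newcommand{\TC}{\mathbf T_C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{\sharp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\core}{cr}

\title{Secure Estimation and Zero-Error Equivocation:\\
The Optimal Exponent and Its Uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unstable scalar linear system with bounded disturbances is to be estimated with bounded error over a finite memoryless uncertain wiretap channel. We ask how large the set of states compatible with the eavesdropper's observations can be kept. If the zero-error capacity of the main channel exceeds the logarithm of the system's pole, we show that the optimal growth exponent of the volume of this set is determined by the zero-error equivocation function of the channel. We find this function in closed form when confusability on the main channel is transitive. Our main result is that no such solution exists in general. No algorithm, given a finite uncertain wiretap channel, approximates its zero-error perfect secrecy capacity to within any fixed number of bits. Given the channel and the pole, the optimal exponent cannot be approximated either, and it is undecidable whether the system can be estimated while the eavesdropper learns nothing. The alphabets are part of the input. These results hold even when the zero-error capacity of the main channel is known and attained at blocklength one. The proof starts from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick, and forces every nearly optimal wiretap code to carry permutations of its own coordinates.
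\end{abstract}

\section{Introduction}

A sensor which reports the state of a plant to a remote estimator may be overheard. When the disturbances in the plant and in the channels are only known to lie in given sets, both the accuracy of the estimator and the ignorance of the eavesdropper have to be guaranteed in the worst case. Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund \cite{WOJ} introduced the \emph{uncertain wiretap channel} as a model for this situation. They showed that the estimation error can be kept bounded, while the eavesdropper's uncertainty diverges, if the zero-error secrecy capacity exceeds the logarithm of the plant's pole $\lambda$.

That capacity only requires the eavesdropper to be left with two candidate messages. It therefore says little about \emph{how much} is hidden, and indeed it equals either zero or the zero-error capacity of the main channel. To measure the amount of secrecy, \cite{WOJ} considers the number $\gamma$ of candidate messages and the growth exponent of the volume of the set of candidate states. It gives lower bounds on this exponent and leaves their optimality open. At the far end of the scale lies the goal one would most like to reach, that the eavesdropper can exclude no trajectory at all. For stochastic channels, the corresponding coding questions are answered by the single-letter rate-equivocation regions of Wyner \cite{Wy} and of Csisz\'ar and K\"orner \cite{CK}. This paper asks whether there is a nonstochastic counterpart.

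\textit{Contributions:} All channels are finite and memoryless, and the plant is scalar. We define the \emph{equivocation function} $\Gamma(R)$, the best exponent of $\gamma$ among zero-error codes of rate above $R$. Its maximum $\Gamma^*$ is the \emph{zero-error perfect secrecy capacity}. If $\log\lambda$ is below the zero-error capacity of the main channel, we prove that the optimal volume exponent is $\min\{\log\lambda,\Gamma(\log\lambda)\}$. Estimation with a completely ignorant eavesdropper is possible if $\Gamma^*>\log\lambda$ and impossible if $\Gamma^*<\log\lambda$. If confusability on the main channel is transitive, for instance if that channel is deterministic, we determine the largest code for every blocklength and every $\gamma$. This gives a single-letter formula for $\Gamma(R)$.

The main result concerns general channels. From a Turing machine and an integer $\Delta$ we compute a channel and an integer $N$ such that $\Gamma^*\geq N$ if the machine halts and $\Gamma^*\leq N-\Delta$ if it does not. Thus $\Gamma^*$ cannot be approximated by an algorithm, and the existence of a perfectly secure estimation scheme is undecidable. The channel is specified by two finite $0$-$1$ matrices. Both of the capacities considered in \cite{WOJ} are known explicitly for it.

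\textit{Related work:} The model, the parameter $\gamma$, the volume criterion and the quantizer used below are from \cite{WOJ}; see also \cite{Wconf}. The role of Shannon's zero-error capacity \cite{Sh} in estimation was established by Matveev and Savkin \cite{MS} and by Nair \cite{Nair}.

Uncomputability is known for the capacity of channels with memory \cite{EP}, and solvability of network coding problems is undecidable \cite{Li}. Recent preprints prove uncomputability for the capacity of Gaussian networks \cite{Gauss} and for quantum capacity \cite{Xiao}. The closest of these to our work is the paper of Xiao \cite{Xiao}, from which we take the idea of reducing fixed-point tests for finite permutations to a capacity problem. There the permutations are recovered from entropies of randomly sampled outputs. An uncertain channel has no randomness, so we use a different mechanism.

The undecidability of the permutation tests is due to Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, and we use it as a black box. We also use the rank bound of Haemers \cite{Hae}, a variant of the graphs of Alon \cite{Al} and of Alon and Lubetzky \cite{AL}, and the linearity test of Blum, Luby and Rubinfeld \cite{BLR,BCHKS}. The core numbers in the closed formula adapt a notion from graph theory \cite{Sei}, and their computation extends the elimination procedure of \cite{WOJ}.

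\textit{Notation:} Logarithms are binary, $\card\mc A$ is the cardinality of $\mc A$, and $[n]=\{1,\ldots,n\}$. Maps defined on letters are applied to words letter by letter. We write $d$ for the Hamming distance and $\wt$ for the Hamming weight, both divided by the length of the words. Products of graphs are strong products, and $\vol$ is outer Lebesgue measure.

\textit{Outline:} Section~\ref{sec:ch} introduces the equivocation function and states the results on channels. Section~\ref{sec:est} does the same for estimation. Section~\ref{sec:cs} sets up the constraint systems through which the halting problem is encoded, and Section~\ref{sec:pf} proves the main theorems. Sections~\ref{sec:disc} and \ref{sec:concl} contain a discussion and the conclusion. Appendix~\ref{app:ch} proves the remaining results of Section~\ref{sec:ch}, and Appendix~\ref{app:cs} proves the lemmas of Section~\ref{sec:cs}.

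\section{Uncertain Wiretap Channels and Their Equivocation}\label{sec:ch}

\subsubsection{Uncertain Wiretap Channels}
Let $\mc A,\mc B,\mc C$ be finite alphabets. An \emph{uncertain wiretap channel} $(\TB,\TC)$ assigns to each input $a\in\mc A$ nonempty sets $\TB(a)\subseteq\mc B$ and $\TC(a)\subseteq\mc C$. They contain the possible outputs at the intended receiver and at the eavesdropper. When a word is sent, any combination of possible outputs for its letters may occur.

Two letters are \emph{confusable} if $\TB(a)\cap\TB(a')\neq\varnothing$. Two words are confusable if their letters are confusable at every position. Any reflexive and symmetric relation on $\mc A$ is the confusability relation of some $\TB$: take the related pairs as outputs. The eavesdropper's channel is described by the \emph{hyperedges}
\[
e(c):=\{a\in\mc A:c\in\TC(a)\}.
\]
A word $x\in\mc A^n$ is \emph{compatible} with $c\in\mc C^n$ if $x_i\in e(c_i)$ for all $i$.

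\subsubsection{Codes}
An \emph{$(n,M,\gamma)$-code} assigns to each of $M\geq1$ messages a nonempty set of \emph{codewords} in $\mc A^n$, subject to two conditions. Codewords of different messages are not confusable. Every $c\in\mc C^n$ that is compatible with some codeword is compatible with codewords of at least $\gamma$ messages. Here $1\leq\gamma\leq M$ is an integer. The code has \emph{rate} $\frac1n\log M$ and \emph{equivocation rate} $\frac1n\log\gamma$. It is \emph{perfect} if $\gamma=M$, so that no observation of the eavesdropper excludes any message. Concatenating two codes adds their blocklengths and multiplies their values of $M$ and of $\gamma$.

The zero-error capacity $C_0(\TB)$ is the supremum of the rates of all codes. The zero-error secrecy capacity $C_0(\TB,\TC)$ is the supremum of the rates of codes with $\gamma\geq2$, and is zero if there are none. If there is such a code, the two capacities coincide \cite[Theorem~1]{WOJ}.

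\subsubsection{The Equivocation Function}
For $R<C_0(\TB)$, let $\Gamma(R)$ be the supremum of the equivocation rates of codes of rate strictly larger than $R$. The function $\Gamma$ is nonincreasing. By concatenation it is concave, and hence continuous. Let $\Gamma^*$ be the supremum of the equivocation rates of all codes. The following lemma is a worst-case form of privacy amplification \cite{BBR}.

\begin{lem}\label{lem:hash}
Suppose that a code of blocklength $n_0$ has rate $R$ and equivocation rate $G$. Let $0<R'<R$ and $G'<\min\{G,R'\}$. For every sufficiently large multiple $n$ of $n_0$, there is an $(n,Q,\gamma)$-code with $Q=\lfloor2^{nR'}\rfloor+1$ and $\gamma\geq2^{nG'}$. If $G>R'$, this code can be chosen perfect.
\end{lem}

In particular, $\Gamma^*$ is also the supremum of the rates of perfect codes. We call it the \emph{zero-error perfect secrecy capacity}.

\subsubsection{Capacity Results}
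Assume first that confusability is an equivalence relation, and let $\bar{\mc A}$ be the set of its classes. Call $\mc A'\subseteq\mc A$ a \emph{$j$-core} if every nonempty set $e(c)\cap\mc A'$ meets at least $j$ classes. The \emph{core number} $\core(a)$ is the largest $j$ such that $a$ lies in a $j$-core. For a class $b$, put $\core(b):=\max_{a\in b}\core(a)$.

\begin{theorem}\label{thm:core}
Let confusability be transitive. For given $n$ and $\gamma$, the largest $M$ for which an $(n,M,\gamma)$-code exists is
\begin{equation}\label{eq:count}
\card\Bigl\{b\in\bar{\mc A}^n:\prod_{i=1}^n\core(b_i)\geq\gamma\Bigr\},
\end{equation}
and no such code exists if this number is zero. Hence $\Gamma^*=\log\max_b\core(b)$, and for $R<\log\card\bar{\mc A}$,
\begin{equation}\label{eq:single}
\Gamma(R)=\max_{P:\,H(P)\geq R}\ \sum_{b\in\bar{\mc A}}P(b)\log\core(b),
\end{equation}
where $P$ ranges over the probability distributions on $\bar{\mc A}$.
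\end{theorem}

Lemma~\ref{lem:hash} and Theorem~\ref{thm:core} are proved in Appendix~\ref{app:ch}. The next theorem, our main result, shows that no solution of this kind extends to all channels.

\begin{theorem}\label{thm:unc}
There is an algorithm which, given a Turing machine and a positive integer $\Delta$, outputs a finite uncertain wiretap channel and an integer $N>\Delta$ such that
\[
\Gamma^*\geq N\ \text{ if the machine halts},\qquad
\Gamma^*\leq N-\Delta\ \text{ if it does not}.
\]
In both cases $C_0(\TB,\TC)=C_0(\TB)=\log(\card\mc A/2)\geq N$, and $C_0(\TB)$ is attained at blocklength one. Consequently, for no constant is there an algorithm that approximates $\Gamma^*$ to within this constant for all finite uncertain wiretap channels.
\end{theorem}

The proof is given in Section~\ref{sec:pf-unc}.

\section{Secure Estimation Over Uncertain Channels}\label{sec:est}

\subsection{The Model}

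We consider the system of \cite{WOJ},
\begin{equation}\label{eq:sys}
x(t+1)=\lambda x(t)+w(t),\qquad x(0)\in\mc I_0,\quad |w(t)|\leq\Omega/2.
\end{equation}
Here $\lambda>1$, $\mc I_0$ is a compact interval of length $|\mc I_0|$, and $|\mc I_0|+\Omega>0$. The possible states at time $t$ form an interval of length
\begin{equation}\label{eq:open}
\lambda^t|\mc I_0|+\Omega_t,\qquad\text{where }\ \Omega_t:=\Omega\,\frac{\lambda^t-1}{\lambda-1}.
\end{equation}

The channel is used once per time step. A \emph{transmission scheme} has a blocklength $n$. At each time $kn$, $k\geq0$, it specifies a nonempty subset of $\mc A^n$, any element of which may be sent in the next $n$ channel uses. This subset depends on the path $x(0),\ldots,x(kn)$. As in the schemes constructed in \cite{WOJ}, it may also depend on the encoder's earlier choices.

For output words $b\in\mc B^{(k+1)n}$ and $c\in\mc C^{(k+1)n}$, let $\mc X_B(b)$ and $\mc X_C(c)$ be the sets of paths up to time $kn$ that can lead to them. An output is \emph{possible} if its set is nonempty.

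\begin{defn}
A scheme is \emph{reliable} if there is a $\kappa>0$ such that, for all $k$ and $b$, any two paths in $\mc X_B(b)$ differ by at most $\kappa$ at all times up to $kn$.
\end{defn}

An estimator which outputs any path from $\mc X_B(b)$ then has error at most $\kappa$.

\begin{defn}
The \emph{volume exponent} of a scheme is
\[
\liminf_{k\to\infty}\frac1{kn}\log\min_c\ \vol\{x(kn):x\in\mc X_C(c)\},
\]
where $c$ ranges over the possible outputs of length $(k+1)n$. We write $E(\lambda)$ for the supremum of the volume exponents of reliable schemes. A scheme is \emph{perfectly secure} if, for all $k$ and every possible $c$, the set $\mc X_C(c)$ contains every path of \eqref{eq:sys} up to time $kn$.
\end{defn}

A positive exponent implies v-security in the sense of \cite{WOJ}. By \eqref{eq:open}, no exponent exceeds $\log\lambda$, and a perfectly secure scheme attains this value.

\subsection{Results for Secure Estimation}

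Reliability is possible if $\log\lambda<C_0(\TB)$ and impossible if $\log\lambda>C_0(\TB)$ \cite{Nair}. In the first case, the optimal exponent depends only on $\lambda$ and the equivocation function.

\begin{theorem}\label{thm:exp}
If $\log\lambda<C_0(\TB)$, then for all $\mc I_0$ and $\Omega$ as above,
\begin{equation}\label{eq:exp}
E(\lambda)=\min\{\log\lambda,\ \Gamma(\log\lambda)\}.
\end{equation}
A reliable and perfectly secure scheme exists if $\Gamma^*>\log\lambda$. It does not exist if $\Gamma^*<\log\lambda$.
\end{theorem}

With Theorem~\ref{thm:core}, this gives $E(\lambda)$ explicitly for transitive confusability. For general channels we obtain the following.

\begin{theorem}\label{thm:undec}
Fix $\mc I_0$ and $\Omega$. Consider as inputs a finite uncertain wiretap channel and an integer $\lambda\geq2$ with $C_0(\TB,\TC)>\log\lambda$. No algorithm decides for all such inputs whether a reliable and perfectly secure scheme exists. For no constant is there an algorithm that approximates $E(\lambda)$ to within this constant for all such inputs.
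\end{theorem}

Both theorems are proved in Section~\ref{sec:pf}. All inputs in Theorem~\ref{thm:undec} satisfy the sufficient condition of \cite[Theorem~3]{WOJ}. Secure estimation in the sense of that paper is therefore possible for each of them.

\section{Constraint System Analysis}\label{sec:cs}

The proof of Theorem~\ref{thm:unc} passes through a combinatorial problem about sets of words. We first show that a wiretap channel can test solutions of this problem, and then that solutions can be forced to describe permutations. All lemmas of this section are proved in Appendix~\ref{app:cs}.

\begin{defn}
A \emph{constraint system} consists of a finite nonempty alphabet $\Sigma$, a set $\mc K$ of $K\geq2$ \emph{queries}, and maps $g_k,h_k,u_k,v_k$ on $\Sigma$ for each $k\in\mc K$. Every query is of one of two kinds. For a \emph{request}, $u_k$ and $v_k$ are constant. For a \emph{dependency}, $g_k$ is the identity and $h_k$ is constant.
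\end{defn}

A request asks for a word with a prescribed value of $h_k$ and an unchanged value of $g_k$. A dependency asks that the word $v_k(\sigma)$ determine the word $u_k(\sigma)$. We need a strong and a weak way of meeting these demands.

\begin{defn}
A nonempty set $\mc S\subseteq\Sigma^n$ is a \emph{$\nu$-local solution} if there are sets $\mc N(i)\subseteq[n]$ of size at most $\nu$, with $i\in\mc N(i)$ and with $j\in\mc N(i)\Leftrightarrow i\in\mc N(j)$, such that the following hold.
\begin{enumerate}
\item[(L1)] For every request $k$, $\sigma\in\mc S$, $\rho\in h_k(\Sigma)^n$ and $I\subseteq[n]$, there is a $\sigma'\in\mc S$ with $g_k(\sigma')=g_k(\sigma)$, with $h_k(\sigma'_i)=\rho_i$ for $i\in I$, and with $\sigma'_j=\sigma_j$ for $j\notin\bigcup_{i\in I}\mc N(i)$.
\item[(L2)] For every dependency $k$ and every $i$, the value $u_k(\sigma_i)$ is a function of $(v_k(\sigma_j))_{j\in\mc N(i)}$ as $\sigma$ ranges over $\mc S$.
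\end{enumerate}
A nonempty set $\mc S\subseteq\Sigma^n$ is an \emph{$(\eps,\zeta)$-solution} if the following hold.
\begin{enumerate}
\item[(A1)] For every request $k$, $\sigma\in\mc S$ and $\rho\in h_k(\Sigma)^n$, there is a $\sigma'\in\mc S$ with $g_k(\sigma')=g_k(\sigma)$ and $d(h_k(\sigma'),\rho)\leq\eps$.
\item[(A2)] For every dependency $k$ and every word $v$, the set $\{u_k(\sigma):\sigma\in\mc S,\ v_k(\sigma)=v\}$ has at most $2^{\zeta n}$ elements.
\end{enumerate}
In both cases the length $n\geq1$ is arbitrary.
\end{defn}

The eavesdropper's output will select a query. As the channel is memoryless, different queries may be selected at different positions, and a solution cannot be expected to answer such a mixture. We make mixtures harmless by attaching a graph to each query. Each of these graphs supports only small codes, but any two of them together support a much larger one.

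\begin{lem}\label{lem:graphs}
For every $K\geq2$ one can compute an integer $c_K$ with the following property. For every integer $\beta\geq1$ one can compute a power of two $\theta\geq2$ and graphs $G_1,\ldots,G_K$ on a common vertex set $V$ such that
\begin{enumerate}
\item[(a)] $\log\card V\leq c_K\beta$,
\item[(b)] the $m$-th power of each $G_k$ has independence number $\theta^m$, for all $m$,
\item[(c)] for $k\neq k'$, the product of $G_k$ and $G_{k'}$ has an independent set of size at least $2^\beta\theta^2$.
\end{enumerate}
\end{lem}

We now define the channel. Given a constraint system, positive integers $\nu,\Delta$ and a rational $\eps\in(0,1)$, put
\begin{equation}\label{eq:L}
L:=\Bigl\lceil\frac{\Delta+2+\lceil\log(K\card\Sigma)\rceil}{\eps}\Bigr\rceil .
\end{equation}
Take the graphs of Lemma~\ref{lem:graphs} for $\beta=2\nu L$, indexed by $\mc K$, and set
\[
N:=L+\log\theta,\qquad \mc A:=\Sigma\times\mc K\times\{0,1\}^L\times V.
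\]
The components of a letter $(\sigma,k,y,z)$ are its \emph{data}, \emph{mode}, \emph{payload} and \emph{vertex}. Letters of different modes are not confusable. The letters $(\sigma,k,y,z)$ and $(\sigma',k,y',z')$ are confusable if and only if all of the following hold:
\begin{equation}\label{eq:conf}
\begin{gathered}
v_k(\sigma)=v_k(\sigma'),\qquad z\text{ and }z'\text{ are equal or adjacent in }G_k,\\
u_k(\sigma)\neq u_k(\sigma')\ \text{ or }\ y=y'.
\end{gathered}
\end{equation}
Thus the receiver sees $v_k(\sigma)$, but it can rely on the payload only if it knows $u_k(\sigma)$.

The eavesdropper's outputs are the triples $(k,\rho,a)$ with $k\in\mc K$, $\rho\in h_k(\Sigma)$ and $a\in\mc A$. If $a$ has data $\sigma$, the hyperedge is
\begin{equation}\label{eq:edge}
e(k,\rho,a):=\{a\}\cup\bigl\{(\sigma',k,y',z'):\ g_k(\sigma')=g_k(\sigma)\ \text{and}\ \bigl(h_k(\sigma')=\rho\text{ or }y'=0\bigr)\bigr\}.
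\end{equation}
Thus a free payload is available only to letters that enter mode $k$ and take the requested value $\rho$.

\begin{lem}\label{lem:channel}
Let $\zeta:=\Delta+3+(\Delta+2)(2+2\nu c_K)$. The channel \eqref{eq:conf}, \eqref{eq:edge} has the following properties.
\begin{enumerate}
\item[(a)] If the system has a $\nu$-local solution, then $\Gamma^*\geq N$.
\item[(b)] If $\Gamma^*>N-\Delta$, then the system has an $(\eps,\zeta)$-solution.
\item[(c)] There is a code of blocklength one with $\gamma\geq2$.
\end{enumerate}
\end{lem}

It is essential that $\zeta$ does not depend on $\Sigma$. By enlarging $\Sigma$, we will make lists of size $2^{\zeta n}$ negligible.

Next we describe the undecidable problem. Let $\mc G$ be a finite nonempty set of generators of a free group. An \emph{assignment} chooses a permutation $\pi_s$ of a set $[n]$ for each $s\in\mc G$. It extends to group elements by $\pi_{ww'}=\pi_w\circ\pi_{w'}$. A \emph{challenge} consists of finitely many group elements and a rule that passes or fails a point $i$ according to which of these elements fix $i$. A \emph{subgroup test} is a rational probability distribution on finitely many challenges. The \emph{value} of an assignment is the probability that a uniformly random point passes a random challenge. The following result combines the main theorem of \cite{BCV} with the completeness and soundness theorem of \cite{BCLV}.

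\begin{theorem}[\cite{BCLV,BCV}]\label{thm:bclv}
There is an algorithm which, given a Turing machine, outputs a subgroup test and a rational $\eta\in(0,1]$ with the following properties. If the machine halts, some assignment has value $1$. If it does not halt, every assignment has value at most $1-\eta$.
\end{theorem}

We bring the test into a convenient form. Let $\mc W$ be a finite set of reduced words that is closed under prefixes. Let it contain the words of all challenges, the identity $1$, all generators, and $s_0^2$ for one generator $s_0$. Put $W:=\card\mc W$. The \emph{pattern} of a point $i$ is $\{w\in\mc W:\pi_w(i)=i\}$.

Let $\mc D$ consist of the subsets of $\mc W$ that contain $1$ and pass all challenges of positive probability, together with the set $\{1,s_0\}$. The latter is never a pattern and only ensures $\mc D\neq\varnothing$. A point is \emph{rejected} if its pattern is not in $\mc D$. If the machine halts, some assignment has no rejected point. Otherwise, every assignment rejects at least a fraction $\eta$ of the points.

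For an integer $q\geq2$ we define a constraint system. A letter of $\Sigma$ consists of
\[
X\in[q],\qquad Y_s\in[q]\ \ (s\in\mc G),\qquad D\in\mc D,\qquad
\mu^t_w\in\{0,1\}\ \ (w\in\mc W,\ 0\leq t\leq W),
\]
subject to the conditions
\begin{align}
\mu^0_w&=\mu^0_1&&\text{for all }w\in D,\label{eq:fix}\\
(\mu^1_w,\ldots,\mu^W_w)&\neq(\mu^1_1,\ldots,\mu^W_1)&&\text{for all }w\in\mc W\setminus D.\label{eq:nonfix}
\end{align}
This alphabet is nonempty. There are two requests. The first has constant $g$ and $h=X$. The second has $g=(X,(Y_s)_s,D)$ and $h=\mu^0_1$.

Call $(w,s)\in\mc W\times\mc G$ a \emph{link} if the group element $ws$ lies in $\mc W$. For every link, every $t\in\{0,\ldots,W\}$ and every $b\in\{0,1\}$ there is a dependency $(w,s,t,b)$ with
\begin{equation}\label{eq:dep}
u=\begin{cases}X&\text{if }\mu^t_w=b,\\ *&\text{otherwise,}\end{cases}
\qquad
v=\begin{cases}Y_s&\text{if }\mu^t_{ws}=b,\\ *&\text{otherwise.}\end{cases}
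\end{equation}
The number $K$ of queries does not depend on $q$.

For a word in $\Sigma^n$, we regard each component as a function on $[n]$ and call the functions $\mu^t_w$ \emph{masks}. The intended solution has $Y_s=X\circ\pi_s$ and $\mu^t_w=\mu^t_1\circ\pi_w$, and $D(i)$ is the pattern of $i$. Condition \eqref{eq:fix} checks the declared fixed points against a requested mask. Condition \eqref{eq:nonfix} certifies the remaining points by a coloring.

In an approximate solution, the dependencies will force the passage from $\mu^t_w$ to $\mu^t_{ws}$ to nearly preserve the joint statistics of any three masks. The next lemma shows that such a passage must be close to a permutation.

\begin{lem}\label{lem:rigid}
Let $\mc R\subseteq\{0,1\}^n\times\{0,1\}^n$ be a relation in which every word occurs as a first component. Assume that for any three pairs $(\alpha^j,\beta^j)\in\mc R$, not necessarily distinct, and every $b\in\{0,1\}^3$,
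\begin{equation}\label{eq:types}
\card\{i:(\beta^1_i,\beta^2_i,\beta^3_i)=b\}\leq\card\{i:(\alpha^1_i,\alpha^2_i,\alpha^3_i)=b\}+\delta n.
\end{equation}
Then there is a permutation $\pi$ of $[n]$ with $d(\beta,\alpha\circ\pi)\leq207\delta$ for all $(\alpha,\beta)\in\mc R$.
\end{lem}

\begin{lem}\label{lem:system}
Let $\eps:=\eta/(5000W^3)$. The constraint system just defined has the following properties.
\begin{enumerate}
\item[(a)] If some assignment has no rejected point, then there is a $2W$-local solution.
\item[(b)] Let $\zeta\geq0$ and $\eps\log q\geq\zeta+7+3\log K$. If there is an $(\eps,\zeta)$-solution, then some assignment rejects less than a fraction $\eta$ of the points.
\end{enumerate}
\end{lem}

\section{Uncomputability and Secure Estimation -- Proofs}\label{sec:pf}

\subsection{Proof of Theorem \ref{thm:unc}}\label{sec:pf-unc}

\subsubsection{The Gap}
Given the machine, compute $\mc G,\mc W,\mc D$ and $\eta$ as in Section~\ref{sec:cs}. They determine $K$, $\nu:=2W$, and the number $\eps$ of Lemma~\ref{lem:system}. Together with $\Delta$, they determine the number $\zeta$ of Lemma~\ref{lem:channel}. Now choose $q$ as required in Lemma~\ref{lem:system}(b). Form the constraint system, and from it the channel and the integer $N$. By \eqref{eq:L}, $N>\Delta$.

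If the machine halts, Lemmas~\ref{lem:system}(a) and \ref{lem:channel}(a) give $\Gamma^*\geq N$. If $\Gamma^*>N-\Delta$, Lemmas~\ref{lem:channel}(b) and \ref{lem:system}(b) give an assignment that rejects less than a fraction $\eta$ of the points. The machine must then halt.

\subsubsection{Making the Zero-Error Capacity Explicit}
Let $A$ be the size of the input alphabet so far. Then $A\geq2^L\theta=2^N$. For each letter $a$, add a new letter $a^+$. The new letters are pairwise not confusable, but each is confusable with all old letters. Each new letter produces a single eavesdropper output, which no other letter produces.

The new letters form a code of blocklength one with $A$ messages. The $A$ confusable pairs $\{a,a^+\}$ cover the alphabet, so no code of blocklength $n$ has more than $A^n$ messages. Hence $C_0(\TB)=\log A$. By Lemma~\ref{lem:channel}(c), $C_0(\TB,\TC)$ has the same value.

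It remains to see that $\Gamma^*$ is unchanged. Take a code for the enlarged channel and fix one codeword. Keep the codewords that have new letters at exactly the same positions as this one and agree with it there. Delete these positions. The eavesdropper's output reveals the new letters and their positions, so the result is a code for the old channel with the same $\gamma$ and no larger blocklength. (If no position remains, then $\gamma=1$.)

Finally, an algorithm approximating $\Gamma^*$ to within a constant smaller than $\Delta/2$ would decide whether the machine halts. Since $\Delta$ is arbitrary, the theorem follows.

\subsection{Proof of Theorem \ref{thm:exp}}

\subsubsection{Definition of the Transmission Scheme}
Take a code of rate larger than $\log\lambda$ and equivocation rate $G$, and let $G'<\min\{G,\log\lambda\}$. Apply Lemma~\ref{lem:hash} with $R'=\log\lambda$. For arbitrarily large $n$ it gives an $(n,Q,\gamma)$-code with
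\[
\Lambda:=\lambda^n\geq3,\qquad Q=\lfloor\Lambda\rfloor+1,\qquad\gamma\geq2^{nG'}.
\]
Note that $\Lambda<Q\leq2(\Lambda-1)$.

We use the quantizer of \cite{WOJ}. At time $kn$ the state is known to lie in an interval $\mc I_k$. Split it into $Q$ consecutive closed cells of equal length $\ell_k$. The encoder picks the index $m_k$ of any cell $\mc P_k$ containing $x(kn)$ and sends any codeword of $m_k$. The next interval is
\[
\mc I_{k+1}=\Lambda\mc P_k+[-\Omega_n/2,\Omega_n/2],\qquad\text{so that}\quad Q\ell_{k+1}=\Lambda\ell_k+\Omega_n.
\]
This is exactly the set reachable from $\mc P_k$. Hence every point of $\mc P_k$ is the endpoint of a path that can generate $m_0,\ldots,m_k$.

\subsubsection{Reliability}
The lengths $\ell_k$ are bounded because $Q>\Lambda$. The receiver decodes all indices. It therefore knows the states between times $kn$ and $(k+1)n$ to within $\Lambda\ell_k+\Omega_n$.

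\subsubsection{Security}
We have $\ell_1>0$, $\ell_{k+1}\geq\ell_k/2$, and $\ell_k\geq\Omega_n/Q$ for $k\geq1$. Suppose that two index sequences first differ at a step $j\geq1$, and differ there by at least $3$. Their cells at step $j$ are separated by a positive gap of at least $2\ell_j\geq\Omega_n/(\Lambda-1)$. A gap $\xi\geq\Omega_n/(\Lambda-1)$ is followed by a gap of at least $\Lambda\xi-\Omega_n\geq\xi$. So all later cells of the two sequences are disjoint.

Fix a possible output of the eavesdropper. In each block it is compatible with at least $\gamma$ indices. Among these, at least $\gamma/3$ can be chosen with pairwise differences of at least $3$. Keeping $m_0$ fixed, we get at least $(\gamma/3)^k$ disjoint compatible cells at step $k$, each of length at least $2^{-k}\ell_1$. The volume exponent is therefore at least $G'-\frac1n\log6$. Optimizing over $n$, $G'$ and the code shows that $E(\lambda)$ is at least the right-hand side of \eqref{eq:exp}.

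If $\Gamma^*>\log\lambda$, start from a code with $G>\log\lambda$. Lemma~\ref{lem:hash} then gives a perfect code. Every index sequence is compatible with every possible output of the eavesdropper, and hence so is every path.

\subsubsection{Converse}
Consider a reliable scheme with constant $\kappa$ whose volume exponent exceeds some $E'>0$. Fix a large $k$. For each word $a\in\mc A^{(k+1)n}$ that can be sent, let $X(a)$ be the set of states $x(kn)$ of paths that can lead to $a$. Choose $x_a\in X(a)$ and define the \emph{label} $j(a):=\lfloor x_a/\kappa\rfloor$.

By reliability, $X(a)\cup X(a')$ has diameter at most $\kappa$ whenever $a$ and $a'$ are confusable. Thus the labels of confusable words differ by at most one. Also, all sets $X(a)$ with a given label lie in one interval of length $3\kappa$. By \eqref{eq:open}, the number of labels in use is at least a positive constant times $\lambda^{kn}$. Moreover, each possible output of the eavesdropper is compatible with words carrying at least $2^{knE'}/(3\kappa)$ different labels.

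Attach independent fair bits to the integers. Keep the label $j$ if its bit is $1$ and the bit of $j+1$ is $0$. No two kept labels are consecutive. Any set of $m$ labels contains at least $m/2$ of equal parity, and these are kept independently with probability $1/4$. By the Chernoff bound, at least $m/16$ are kept, except with probability $e^{-m/64}$.

Apply this to the set of all labels and to the sets belonging to the at most $(\card\mc C)^{(k+1)n}$ outputs. For large $k$, one choice of bits works for all of them. Use the kept labels as messages and the words carrying them as codewords. As $k\to\infty$, these codes have rate at least $\log\lambda-o(1)$ and equivocation rate at least $E'-o(1)$.

Thus $\Gamma(R)\geq E'$ for all $R<\log\lambda$, and $\Gamma(\log\lambda)\geq E'$ by continuity. As $E(\lambda)\leq\log\lambda$ and $\Gamma\geq0$, this proves \eqref{eq:exp}. A reliable and perfectly secure scheme has exponent $\log\lambda$, so its existence implies $\Gamma^*\geq\Gamma(\log\lambda)\geq\log\lambda$.

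\subsection{Proof of Theorem \ref{thm:undec}}

Take the channel of Theorem~\ref{thm:unc} with $\Delta\geq2$, and put $\lambda=2^{N-1}$. Then $C_0(\TB,\TC)>\log\lambda$. If the machine halts, Theorem~\ref{thm:exp} gives a reliable and perfectly secure scheme, and $E(\lambda)=N-1$. If it does not halt, there is no such scheme, and $E(\lambda)\leq\Gamma^*\leq N-\Delta$. Either of the algorithms in question would therefore solve the halting problem, the second after choosing $\Delta$ large enough.

\section{Discussion: The Optimal Exponent}\label{sec:disc}

We first compare Theorem~\ref{thm:exp} with \cite[Lemma~2]{WOJ}. For a code of rate $R>\log\lambda$ and equivocation rate $G$, that lemma gives the exponent $G+\log\lambda-R$ if $\Omega=0$. By Lemma~\ref{lem:hash}, the supremum of this bound over all codes equals \eqref{eq:exp} whenever $E(\lambda)>0$. For $\Omega>0$, the lemma gives less than $G\log\lambda/(R+2\log\lambda)$. This is at most
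\[
\min\Bigl\{\frac{\Gamma(\log\lambda)}3,\ \frac{C_0(\TB)}{C_0(\TB)+2\log\lambda}\,\log\lambda\Bigr\},
\]
which is strictly below $E(\lambda)$ whenever $E(\lambda)>0$. So the first bound is optimal and the second is not. Disturbances cost nothing in the exponent.

The running example of \cite{WOJ} has confusability classes $\{a_1\},\{a_2,a_3\},\{a_4\}$ and hyperedges $\{a_1,a_2\},\{a_3,a_4\}$. All core numbers equal $2$, so $\Gamma(R)=1$ for $R<\log3$. Perfectly secure estimation is possible for $\lambda<2$, including the value $\lambda=1.2$ studied there. For $2<\lambda<3$ it is impossible, and $E(\lambda)=1$.

For general channels, Theorem~\ref{thm:unc} excludes every formula for $\Gamma^*$ that can be written down and evaluated numerically from the channel, even if a bounded additive error is allowed. This covers finite optimizations of Nair's maximin information \cite{Nair} over auxiliary variables with computably bounded ranges. It also covers max-min expressions in Shannon entropies over products of probability simplices of computable dimension. Furthermore, the best $\gamma$ at a given blocklength can be found by exhaustive search. So no computable function of the channel bounds the blocklength needed to come within one bit of $\Gamma^*$.

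\section{Conclusion}\label{sec:concl}

Whenever the main channel has zero-error capacity above $\log\lambda$, the equivocation function determines how much of the state of a scalar unstable system can be hidden from a worst-case eavesdropper. This function has a single-letter formula when confusability is transitive. Over all finite uncertain wiretap channels, its maximum cannot be approximated by an algorithm, and perfectly secure estimability is undecidable.

Our channels have alphabets that grow with the Turing machine. We do not exhibit one fixed channel for which $\Gamma^*$ is a noncomputable number, and we do not exclude approximation within a constant factor. We also leave aside the boundary case $\log\lambda=C_0(\TB)$ and the existence of perfectly secure schemes at $\log\lambda=\Gamma^*$. It would be useful to know which classes of main channels, beyond the transitive ones, have a computable equivocation function.

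\appendices

\section{Uncertain Wiretap Channels: Proofs}\label{app:ch}

\begin{IEEEproof}[Proof of Lemma \ref{lem:hash}]
Concatenation gives an $(n,2^{nR},2^{nG})$-code. Map its messages independently and uniformly to $[Q]$, and merge messages with the same image. Codewords of different merged messages are not confusable.

A fixed set of $m$ messages misses some value in $[Q]$ with probability at most $Qe^{-m/Q}$. For $m=2^{nR}$ this is doubly exponentially small in $n$, so the map is onto with high probability. If $G>R'$, the same bound applies with $m=2^{nG}$. A union bound over the at most $(\card\mc C)^n$ outputs then gives a perfect code.

For the general claim we may assume $G'>0$. Put $\gamma=\lceil2^{nG'}\rceil$, so that $\gamma\leq Q/2$ for large $n$. A fixed set of $m=2^{nG}$ messages is mapped to at most $\gamma$ values with probability at most
\[
\binom Q\gamma\Bigl(\frac\gamma Q\Bigr)^m\leq Q^\gamma2^{-m}.
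\]
This is again doubly exponentially small, and the same union bound applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:core}]
For achievability, use as codewords all $x\in\mc A^n$ with $\prod_i\core(x_i)\geq\gamma$. The message of $x$ is its word of classes, so the number of messages is \eqref{eq:count}. Let $c$ be compatible with a codeword $x$, and let $\mc A'_i$ be a $\core(x_i)$-core containing $x_i$. Every letter of $\mc A'_i$ has core number at least $\core(x_i)$. Therefore $\prod_i(e(c_i)\cap\mc A'_i)$ consists of codewords. They belong to at least $\prod_i\core(x_i)\geq\gamma$ messages.

For the converse, put $\mc A_1=\mc A$. While $\mc A_j\neq\varnothing$, choose an output $c^j$ such that $e(c^j)\cap\mc A_j$ is nonempty and meets as few classes as possible, say $d_j$. Give the letters of this set \emph{rank} $j$ and remove them to obtain $\mc A_{j+1}$. Every letter of $e(c^j)$ has rank at most $j$. The set $\mc A_j$ is a $d_j$-core, so every letter of rank at least $j$ has core number at least $d_j$.

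Let $x$ be a codeword of an $(n,M,\gamma)$-code. Among the codewords whose ranks are at most those of $x$ at every position, choose one with the smallest sum of ranks. Let $j_1,\ldots,j_n$ be its ranks. It is compatible with $(c^{j_1},\ldots,c^{j_n})$. Any codeword compatible with this output has ranks at most $j_1,\ldots,j_n$, and by minimality has exactly these ranks. Codewords of different messages have different class words. Hence
\[
\gamma\leq\prod_id_{j_i}\leq\prod_i\core(x_i).
\]
As this holds for every codeword, $M$ is at most \eqref{eq:count}.

The formula for $\Gamma^*$ is immediate. There are polynomially many types $P$ of words in $\bar{\mc A}^n$, and the number of words of type $P$ is $2^{nH(P)}$ up to a polynomial factor. Applying \eqref{eq:count} to large $n$, and in the converse direction to powers of a given code, yields \eqref{eq:single}. Strict and weak entropy constraints give the same supremum, since $P$ can be mixed with the uniform distribution.
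\end{IEEEproof}

\section{Proofs from Constraint System Analysis}\label{app:cs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:graphs}]
By Bertrand's postulate there are primes $2^K<p_1<\cdots<p_K=:p$ with $p<2^{K-1}p_1$. Then $l:=2p<p_1p_2$. Put $r:=2^{\beta+2}l^{\,p}$ and $V_0:=[r]^l$. Let $\theta$ be the least power of two with $\theta\geq1+(rl)^{p-1}$. Then $\theta\leq4(rl)^{p-1}$, and so
\begin{equation}\label{eq:theta}
2^\beta\theta^2\leq2^{\beta+4}(rl)^{2p-2}\leq r^{2p}=\card V_0.
\end{equation}
For $z,z'\in V_0$, let $H(z,z')$ be the number of coordinates in which they differ. Distinct $z,z'$ are adjacent in $G_k$ if $p_k$ divides $H(z,z')$. To obtain $V$, add $\theta$ further vertices. In each graph they are pairwise nonadjacent, and adjacent to all of $V_0$.

Since $\card V\leq2r^l$, part (a) holds with $c_K=4l+l^3$. Two distinct elements of $V_0$ satisfy $0<H(z,z')\leq l<p_kp_{k'}$, so they are not adjacent in both $G_k$ and $G_{k'}$. Thus $\{(z,z):z\in V_0\}$ is independent in the product, and \eqref{eq:theta} gives (c).

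For (b), work over the field with $p_k$ elements. The matrix $H$ has rank at most $rl$, because
\[
H(z,z')=\sum_{j\in[l]}\sum_{a\in[r]}1\{z_j=a\}\,1\{z'_j\neq a\}.
\]
Hence the matrix with entries $1-H(z,z')^{p_k-1}$ has rank at most $1+(rl)^{p_k-1}\leq\theta$. Write it as a product $B_1B_2$ with inner dimension $\theta$. The matrix
\[
\begin{pmatrix}B_1\\ I_\theta\end{pmatrix}\begin{pmatrix}B_2&I_\theta\end{pmatrix},
\]
indexed by $V$, has rank at most $\theta$. It has ones on the diagonal and zeros at all distinct nonadjacent pairs. An independent set in the $m$-th power of $G_k$ indexes an identity submatrix of its $m$-th Kronecker power, and so has at most $\theta^m$ elements. The added vertices attain this bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:channel}(a) and (c)]
Let $\mc S\subseteq\Sigma^n$ be a $\nu$-local solution. For each mode word $\mathbf k\in\mc K^n$, fix a most frequent mode $k^*$, and let $m$ be the number of positions with another mode. Put
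\[
I(\mathbf k):=\{i:k_j=k^*\text{ for all }j\in\mc N(i)\}.
\]
By symmetry of $\mc N$, we have $\card I(\mathbf k)\geq n-\nu m$.

Take a maximal family of disjoint pairs of positions such that the two positions of a pair have different modes. The unpaired positions share one mode, so there are at most $n-m$ of them. Hence there are at least $m/2$ pairs. By Lemma~\ref{lem:graphs}, the product of $G_{k_1},\ldots,G_{k_n}$ has an independent set $Z(\mathbf k)$ with
\[
\card Z(\mathbf k)\geq\theta^n2^{\beta m/2}=\theta^n2^{\nu Lm}.
\]
The messages of our code are the triples $(\mathbf k,y,z)$, where $z\in Z(\mathbf k)$ and $y$ is a payload word with $y_i=0$ for $i\notin I(\mathbf k)$. The codewords of this message are the words $(\sigma,\mathbf k,y,z)$ with $\sigma\in\mc S$.

Suppose that two codewords $(\sigma,\mathbf k,y,z)$ and $(\sigma',\mathbf k',y',z')$ are confusable. Then $\mathbf k=\mathbf k'$, and $z=z'$ because $Z(\mathbf k)$ is independent. Let $i\in I(\mathbf k)$. By \eqref{eq:conf}, $v_{k^*}(\sigma_j)=v_{k^*}(\sigma'_j)$ for all $j\in\mc N(i)$. It follows that $u_{k^*}(\sigma_i)=u_{k^*}(\sigma'_i)$, by (L2) for a dependency and trivially for a request. Then \eqref{eq:conf} gives $y_i=y'_i$. So the two codewords have the same message.

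Now let an output $(k_i,\rho_i,a_i)_{i\in[n]}$ be compatible with a codeword with data word $\sigma$. Let $k^*$, $m$ and $I(\mathbf k)$ refer to the word $\mathbf k=(k_i)_i$ in this output. By \eqref{eq:edge}, $g_{k_i}$ takes the same value on $\sigma_i$ as on the data of $a_i$.

If $k^*$ is a dependency, put $\sigma'=\sigma$. If it is a request, choose $\sigma'$ by (L1) with $I=I(\mathbf k)$, requesting $\rho_i$ at each $i\in I$. Then $\sigma'$ differs from $\sigma$ only at positions with $k_j=k^*$. In both cases $g_{k_j}(\sigma'_j)=g_{k_j}(\sigma_j)$ for all $j$, and $h_{k^*}(\sigma'_i)=\rho_i$ for all $i\in I(\mathbf k)$. So for every message $(\mathbf k,y,z)$, the codeword $(\sigma',\mathbf k,y,z)$ is compatible with the output. The number of these messages is at least
\[
2^{L(n-\nu m)}\,\theta^n2^{\nu Lm}=2^{Nn}.
\]
This proves (a).

For (c), fix $\sigma\in\Sigma$. For each $k$, take the letters $(\sigma,k,0,z)$, where $z$ runs through an independent set of size $\theta$ in $G_k$. Give each of these letters its own message. If a hyperedge $e(k,\rho,a)$ contains one of them, it contains all $\theta$ of those with mode $k$.
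\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:channel}(b)]
Take an $(n,M,\gamma)$-code with $\gamma>2^{(N-\Delta)n}$. We show that the set $\mc S$ of data words of its codewords is an $(\eps,\zeta)$-solution.

\emph{Step 1: Responses.} Fix a codeword $x$ with data word $\sigma$, a query $k$, and $\rho\in h_k(\Sigma)^n$. The output $(k,\rho_i,x_i)_{i\in[n]}$ is compatible with $x$. So we can choose $\gamma$ compatible codewords with different messages, which we call \emph{responses}. They are pairwise not confusable.

The data word $\sigma'$ of a response $x'$ satisfies $g_k(\sigma')=g_k(\sigma)$. Put
\[
J:=\{i:x'_i=x_i\},\qquad J^+:=J\cup\{i:h_k(\sigma'_i)\neq\rho_i\}.
\]
Outside $J$, the mode of $x'$ is $k$. On $J^+\setminus J$, its payload is zero. Responses with the same $J$, the same data word and the same payload word can be distinguished only by their vertices outside $J$. By Lemma~\ref{lem:graphs}(b), there are at most $\theta^n$ of them. Consequently,
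\begin{equation}\label{eq:resp}
\card\{\text{responses with given }J\text{ and }\sigma'\}\leq\theta^n2^{L(n-\card J^+)}=2^{Nn-L\card J^+}.
\end{equation}

\emph{Step 2: Requests.} By \eqref{eq:resp} and \eqref{eq:L}, the number of responses with $\card J^+>\eps n$ is at most
\[
2^n(\card\Sigma)^n2^{(N-\eps L)n}\leq2^{(N-\Delta)n}<\gamma.
\]
So some response has $\card J^+\leq\eps n$. This proves (A1).

\emph{Step 3: Dependencies.} Let $k$ be a dependency. Then all responses have data word $\sigma$. Put $\eps_1:=(\Delta+2)/L$. By \eqref{eq:resp}, at most $2^n2^{(N-\Delta-2)n}\leq\gamma/2$ responses have $\card J\geq\eps_1n$.

Fix a word $v$, and let $\mc U:=\{u_k(\sigma):\sigma\in\mc S,\ v_k(\sigma)=v\}$. For each $u\in\mc U$, choose a codeword whose data word is mapped to $(u,v)$, and collect its responses with $\card J<\eps_1n$. This gives at least $\gamma\card\mc U/2$ distinct codewords. There are at most $2^n(\card\mc A)^{\eps_1n}$ possibilities for $J$ together with the letters on $J$. Hence some subfamily $\mc H$ shares the same $J$ and the same letters on $J$, and satisfies
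\begin{equation}\label{eq:Hlow}
\card\mc H\geq\gamma\card\mc U\cdot2^{-n-1}(\card\mc A)^{-\eps_1n}.
\end{equation}
Two members of $\mc H$ with the same message come from different $u\in\mc U$. Since they agree on $J$, their $u$-words differ outside $J$.

For each $i\notin J$, independently choose a uniformly random function $\tau_i:u_k(\Sigma)\to\{0,1\}^L$. Call a member of $\mc H$ \emph{hit} if its payload satisfies $y_i=\tau_i(u_i)$ for all $i\notin J$. Each member is hit with probability $p:=2^{-L(n-\card J)}\geq2^{-Ln}$.

Two hit members agree on $J$. Outside $J$ they have the same mode and the same value of $v_k$, and they satisfy the last condition of \eqref{eq:conf}. If their messages differ, they must therefore be distinguished by their vertices outside $J$. So at most $\theta^n$ messages have a hit member.

Consider a message with $m\geq1$ members in $\mc H$, and let $Z$ be the number of these that are hit. Given that one member is hit, another whose $u$-word differs from it in $j$ positions is hit with probability at most $2^{-Lj}$. The $u$-words are distinct, so
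\[
\mathbb E Z^2\leq mp\,(1+2^{-L}\card\Sigma)^n\leq mp\,2^n.
\]
By the Cauchy--Schwarz inequality, $\Pr[Z>0]\geq(\mathbb EZ)^2/\mathbb EZ^2\geq mp\,2^{-n}$. Summing over the messages gives $p\,2^{-n}\card\mc H\leq\theta^n$. Hence $\card\mc H\leq2^{(N+1)n}$.

Together with \eqref{eq:Hlow}, this yields $\card\mc U\leq2^{(\Delta+3)n}(\card\mc A)^{\eps_1n}$. By \eqref{eq:L} and Lemma~\ref{lem:graphs}(a),
\[
\log\card\mc A=\log(K\card\Sigma)+L+\log\card V\leq(2+2\nu c_K)L.
\]
Therefore $\card\mc U\leq2^{\zeta n}$, which is (A2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rigid}]
Words are added modulo $2$. For three pairs in $\mc R$, sum \eqref{eq:types} over the four $b$ of odd parity. This gives
\begin{equation}\label{eq:xor}
\alpha^1+\alpha^2+\alpha^3=0\quad\Longrightarrow\quad\wt(\beta^1+\beta^2+\beta^3)\leq4\delta.
\end{equation}
Taking three equal pairs, with $b=000$ and $b=111$, gives $|\wt(\beta)-\wt(\alpha)|\leq\delta$ for all $(\alpha,\beta)\in\mc R$.

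Choose a map $\Phi$ with $(\alpha,\Phi(\alpha))\in\mc R$ for all $\alpha$. Let $\mu,\mu'$ be independent and uniform on $\{0,1\}^n$. For any $f:\{0,1\}^n\to\{0,1\}$, there is a linear function $f'$ with
\[
\Pr[f(\mu)\neq f'(\mu)]\leq\Pr[f(\mu)+f(\mu')\neq f(\mu+\mu')],
\]
see \cite{BCHKS}. Indeed, one minus twice the right-hand side is the sum of the cubes of the Fourier coefficients of $(-1)^f$. By Parseval's identity, this sum is at most the largest coefficient.

Apply this to each coordinate of $\Phi$. By \eqref{eq:xor}, we obtain a linear map $\Psi$ with $\mathbb E\,d(\Phi(\mu),\Psi(\mu))\leq4\delta$. Now let $(\alpha,\beta)\in\mc R$. By \eqref{eq:xor}, $\beta$ is within $4\delta$ of $\Phi(\mu)+\Phi(\mu+\alpha)$. Also $\Psi(\alpha)=\Psi(\mu)+\Psi(\mu+\alpha)$, and both $\mu$ and $\mu+\alpha$ are uniform. Averaging over $\mu$ gives
\begin{equation}\label{eq:lin}
d(\beta,\Psi(\alpha))\leq12\delta.
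\end{equation}
Since every $\alpha$ occurs in $\mc R$, it follows that
\begin{equation}\label{eq:wt}
|\wt(\Psi(\alpha))-\wt(\alpha)|\leq13\delta\quad\text{for all }\alpha.
\end{equation}

Write $\Psi(\alpha)_i=\sum_{j\in T_i}\alpha_j$. Let $f_0$ and $f_2$ be the fractions of $i$ with $T_i=\varnothing$ and with $\card T_i\geq2$. Averaging \eqref{eq:wt} over uniform $\alpha$ gives $f_0\leq26\delta$. Next let the bits of $\alpha$ be independent and equal to $1$ with probability $1/4$. Then $\Psi(\alpha)_i=1$ with probability $(1-2^{-\card T_i})/2$. Averaging \eqref{eq:wt} gives
\[
\frac12-26\delta\leq\frac1n\sum_i2^{-\card T_i}\leq\frac12+\frac{f_0}2-\frac{f_2}4.
\]
Hence $f_2\leq156\delta$, and $T_i$ is a singleton for all but $182\delta n$ indices $i$.

Let $T$ be the union of these singletons. Applying \eqref{eq:wt} to the indicator of $T$ shows $\card T\geq(1-195\delta)n$. For each $j\in T$, choose one $i$ with $T_i=\{j\}$ and put $\pi(i)=j$. Extend $\pi$ to a permutation. Then $d(\Psi(\alpha),\alpha\circ\pi)\leq195\delta$ for all $\alpha$, and \eqref{eq:lin} completes the proof.
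\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:system}(a)]
Let $(\pi_s)$ be an assignment on $[n]$ without rejected points. Put
\[
\mc N(i):=\{\pi_w(i),\pi_w^{-1}(i):w\in\mc W\}.
\]
The graph joining $i$ to the other points of $\mc N(i)$ has maximum degree below $2W\leq2^W$. So it has a proper coloring with colors in $\{0,1\}^W$. Let $\chi^1,\ldots,\chi^W\in\{0,1\}^n$ be the coordinates of such a coloring.

For arbitrary $X\in[q]^n$ and $\chi^0\in\{0,1\}^n$, define a word by $Y_s=X\circ\pi_s$ and $\mu^t_w=\chi^t\circ\pi_w$, with $D(i)$ the pattern of $i$. Conditions \eqref{eq:fix} and \eqref{eq:nonfix} hold at each position. Let $\mc S$ be the set of all these words.

The two requests are met on $I$ by changing $X$ or $\chi^0$ on $I$. This affects only positions in $\bigcup_{i\in I}\mc N(i)$, which proves (L1). For the dependency $(w,s,t,b)$, the value of $u$ at $i$ equals the value of $v$ at $\pi_s^{-1}(i)\in\mc N(i)$. This proves (L2).
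\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:system}(b)]
Let $\mc S\subseteq\Sigma^n$ be an $(\eps,\zeta)$-solution.

\emph{Step 1: A good subfamily.} By (A1) for the first request, every word in $[q]^n$ is within distance $\eps$ of the $X$-component of a word in $\mc S$. Hence at least
\begin{equation}\label{eq:manyX}
2^{-n}q^{(1-\eps)n}
\end{equation}
different $X$ occur in $\mc S$. For each of them, fix values of $(Y_s)_s$ and $D$ that occur together with it. Let $\mc S_X$ be the set of words in $\mc S$ with these components. For $s\in\mc G$, let $\mc R_{X,s}$ be the set of all pairs $(\mu^t_w,\mu^t_{ws})$ that occur in words of $\mc S_X$, over all $t$ and all links $(w,s)$. Call $X$ \emph{bad} if some $\mc R_{X,s}$ violates \eqref{eq:types} with $\delta=5\eps$.

We count the bad $X$. A violation involves $s$, a triple $b$, and three pairs $(\alpha^j,\beta^j)$ arising from indices $(w_j,t_j)$. Put
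\[
I:=\{i:(\alpha^1_i,\alpha^2_i,\alpha^3_i)=b\},\qquad
J:=\{i:(\beta^1_i,\beta^2_i,\beta^3_i)=b\},
\]
so that $\card J>\card I+5\eps n$. Specify the three dependencies $(w_j,s,t_j,1-b_j)$ and the six masks. There are at most $K^32^{6n}$ choices, and they determine $I$ and $J$. Then specify $X$ on $I$ and $Y_s$ outside $J$. There are at most $q^{(1-5\eps)n}$ choices for this.

The set $\{i:\beta^j_i=1-b_j\}$ is disjoint from $J$. So by \eqref{eq:dep}, the $v$-word of the $j$-th dependency is now determined, for the word of $\mc S_X$ in which $(\alpha^j,\beta^j)$ occurs. By (A2), at most $2^{\zeta n}$ possibilities remain for $X$ on $\{i:\alpha^j_i=1-b_j\}$. These three sets cover the complement of $I$. Thus the number of bad $X$ is at most
\[
K^3\,2^{(6+3\zeta)n}\,q^{(1-5\eps)n}.
\]
By the assumption on $q$, this is smaller than \eqref{eq:manyX}. Fix an occurring $X$ that is not bad, and let $D$ be the corresponding component.

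\emph{Step 2: The permutations.} Enlarge $\mc R_{X,s}$ by including $(\alpha',\beta)$ whenever $(\alpha,\beta)\in\mc R_{X,s}$ and $d(\alpha,\alpha')\leq\eps$. The enlarged relation satisfies \eqref{eq:types} with $\delta=8\eps$. The second request does not lead out of $\mc S_X$, and $(1,s)$ is a link. So by (A1), every binary word occurs as a first component.

Lemma~\ref{lem:rigid} now gives permutations $\pi_s$ such that, in every word of $\mc S_X$,
\[
d(\mu^t_{ws},\mu^t_w\circ\pi_s)\leq1656\eps\quad\text{for all links }(w,s)\text{ and all }t.
\]
Composition with a permutation preserves $d$. So the two distances $d(\mu^t_w,\mu^t_1\circ\pi_w)$ and $d(\mu^t_{ws},\mu^t_1\circ\pi_{ws})$ differ by at most $1656\eps$. Since $\mc W$ is closed under prefixes, each of its elements is reached from $1$ along fewer than $W$ links, traversed in either direction. Hence in every word of $\mc S_X$,
\begin{equation}\label{eq:transport}
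d(\mu^t_w,\mu^t_1\circ\pi_w)\leq\xi:=1656W\eps\quad\text{for all }w\in\mc W\text{ and all }t.
\end{equation}

\emph{Step 3: The patterns.} Fix $w\in\mc W$. First consider the points $i$ with $\pi_w(i)=i$ but $w\notin D(i)$. Take any word of $\mc S_X$. By \eqref{eq:nonfix}, at each such point there is a $t\geq1$ with $\mu^t_w(i)\neq\mu^t_1(i)=\mu^t_1(\pi_w(i))$. By \eqref{eq:transport}, there are at most $W\xi n$ such points.

Next let $B$ be the set of points with $\pi_w(i)\neq i$ but $w\in D(i)$. A random choice shows that some $\rho\in\{0,1\}^n$ has $\rho(i)\neq\rho(\pi_w(i))$ for at least half of the points of $B$. By (A1), some word of $\mc S_X$ has $d(\mu^0_1,\rho)\leq\eps$. For this word, $\mu^0_1(i)\neq\mu^0_1(\pi_w(i))$ holds at no fewer than $\card B/2-2\eps n$ points of $B$. At all of them, $\mu^0_w(i)=\mu^0_1(i)$ by \eqref{eq:fix}. So \eqref{eq:transport} gives $\card B\leq(2\xi+4\eps)n$.

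Summing over $w$, the pattern of $i$ differs from $D(i)$ for a fraction of at most
\[
W\bigl((W+2)\xi+4\eps\bigr)<5000W^3\eps=\eta
\]
of the points. All other points have their pattern in $\mc D$ and are not rejected.
\end{IEEEproof}

\end{document}
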